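# A Short Proof of a Corrected Convergence Theorem for Similarity-Aware Semi-Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Similarity-Aware Aggregation (SAA), proposed by Zhou et al., comes with a linear convergence bound for smooth, strongly convex losses and bounded staleness. We show that this theorem is false as printed, because its proof relies on two conditions missing from its statement: the server must form a convex combination of models, and each buffer must represent the global gradient. Under these conditions we give short proofs of the bound with the published rate. If the buffered local steps add up to the corresponding steps on the global loss, the proof has two displayed inequalities and the residual error disappears. If we assume instead the three inner-product relations that the published argument uses, one more estimate gives a residual no larger than the published one. For arbitrary buffers, convex aggregation and sufficiently small local learning rates give linear convergence to a ball of optimal worst-case radius.**

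***Index Terms*—Semi-asynchronous federated learning, model staleness, convergence analysis.**

## I. Introduction

Edge devices compute and communicate at very different speeds. Semi-asynchronous federated learning (Semi-Async FL) tolerates this by aggregating as soon as a buffer of uploads is ready, at the price of mixing in stale models. The SAA strategy of Zhou et al. [1] uses cosine similarities to weight the uploads and to decide when to close the buffer. Its guarantee, Theorem 1 of [1], says that the optimality gap decays linearly up to a residual error.

The published proof, the only one we know, runs through fifteen numbered displays and imports a lemma on delayed recursions. How much of this is needed?

We must first say plainly that **the theorem cannot be proved as printed, because it is false**. We prove its full conclusion after adding the conditions on which the published proof relies. The simplification comes from one observation: the server sees only the weighted sum of the uploads. We may therefore replace them by any points with the same weighted sum before estimating anything. For a representative buffer, ordinary gradient steps on the global loss are such points.

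All results assume smooth, strongly convex losses and bounded staleness. Our contributions are as follows.

- We give one-dimensional counterexamples to the printed theorem. They show that neither added condition can be deleted.
- For convex aggregation and balanced buffers, we prove the published bound with no residual (Theorem 1).
- For convex aggregation and the inner-product relations used in [1], we prove it with a smaller residual (Theorem 2).
- For convex aggregation, arbitrary buffers and local rates below $2/(L+\mu)$, we find the worst-case limiting error (Theorem 3).

## II. Related Work

**Delayed Recursions.** The induction that produces the exponent $1/(1+\tau)$ under delays of at most $\tau$ is due to Feyzmahdavian, Aytekin and Johansson [2]; see also [3, Lemma 3.1]. To our knowledge, the use of convexity to analyze a stale gradient step mixed into the current iterate also goes back to [2]. Zhou et al. take a version of the recursion with an additive constant from FedSA [4]. Our Lemma 1 is this known induction combined with Jensen's inequality, and we prove it in full. The closest precedent for our substitution is Air-FedGA [5], which merges a group's local steps into one gradient step on the group's loss. Theorem 3 is in the spirit of the contraction arguments with delay-free step sizes in [6].

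**Bias in Aggregation.** Unequal local progress is known to change the objective that FL minimizes [7]. Fraboni et al. [8] study this effect under asynchrony and give a sufficient condition for convergence, fair representation in every round, that is akin to our balance condition. Our second case study resembles their example of four alternating quadratic clients, and our third is an instance of the effect in [7].

## III. System Model

### A. Model Training

The global loss is $F=\sum_m\pi_mF_m$ on $\mathbb R^n$, with fixed weights $\pi_m\ge0$ that sum to one. From now on, $\sum$ runs over the buffer of round $k$, and we omit the round index where possible. The buffer contains between $M_l\ge1$ and $M_u$ uploads.

Client $m$ holds a stale global model $x_m=w^{k-\tau_m}$, where $0\le\tau_m\le\min(k,\tau)$. The local and global updates, Eqs. (3) and (10) of [1], are

$$w_m^{k+1}=x_m-\eta_m\nabla F_m(x_m),\qquad w^{k+1}=w^k+\eta_g\sum p_m\,(w_m^{k+1}-w^k).\tag{1}$$

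Here $\eta_g>0$, and $p_m=\beta/(1-\cos(w^k,x_m)+\beta)$ for a parameter $\beta>0$. Since $p_m\ge\beta/(2+\beta)$, the total weight of a round satisfies

$$\Lambda:=\eta_g\sum p_m\ \ge\ s:=\frac{\eta_g\beta M_l}{2+\beta}.\tag{2}$$

Our proofs use nothing else about the similarity rules, apart from $p_m>0$.

The assumptions of [1] are the following.

**Assumptions 1 and 2** (*Smoothness and strong convexity*). There are constants $0<\mu\le L$ such that, for all $m,x,y$,

$$\tfrac\mu2\|y-x\|^2\le F_m(y)-F_m(x)-\langle\nabla F_m(x),y-x\rangle\le\tfrac L2\|y-x\|^2 .$$

**Assumption 3** (*Optimum*). $F$ has a minimizer $w^*$.

**Assumption 4** (*Heterogeneity*). $\|\nabla F_m(w^*)\|^2\le G$ for all $m$.

**Assumption 5** (*Local rates*). $0\le\eta_l\le\eta_m\le\eta_u$ in every round.

Write $\Delta(w)=F(w)-F(w^*)$. The loss $F$ inherits Assumptions 1 and 2, and minimizing its quadratic lower bound over $y$ gives

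$$\|\nabla F(x)\|^2\ge2\mu\,\Delta(x).\tag{3}$$

### B. Problem Formulation

Let $q=2\eta_l\mu-\eta_u^2L^2$. Theorem 1 of [1] asserts that, under Assumptions 1–5, the conditions $\eta_u^2/\eta_l<L^2/(2\mu)$ and $\eta_g<(2+\beta)/(\beta M_lq)$ imply

$$\Delta(w^k)\le(1-sq)^{\frac{k}{1+\tau}}\Delta(w^0)+\frac{(2+\beta)M_u}{\beta M_l}\cdot\frac{\eta_u^2LG}{q}.\tag{4}$$

Because $\eta_g>0$, the second condition is equivalent to

$$0<sq<1.\tag{5}$$

The first condition appears to be a misprint for $\eta_u^2/\eta_l<2\mu/L^2$, which means $q>0$. We never use it, so our results cover both readings. Note also that $q\le2\eta_u\mu-\eta_u^2\mu^2\le1$.

## IV. Case Studies and Motivation

All three cases use equally weighted losses $F_m(w)=\frac12(w-c_m)^2$ on $\mathbb R$, so that $L=\mu=1$ and $\Delta(w)=\frac12(w-w^*)^2$. We set $\beta=2$, $\eta_u=1/100$, $M_l=1$ and $M_u=2$. Algorithm 1 of [1] then collects exactly two uploads per round, whatever its threshold. A client restarts from the new global model once its upload has been aggregated.

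In each case, Assumptions 1–5, condition (5) and both readings of the first condition hold. Every cosine $\cos(w^k,x_m)$ equals $1$, so $p_m=1$. The residual in (4) is $4\eta_u^2G/q$.

### A. Overshooting Server

Take two clients with $c_m=0$ and $\eta_m=1/100$, and let $\eta_g=100$ and $w^0=1$. Then $\tau=0$, $G=0$ and $sq=0.995$. Eq. (1) gives $w^{k+1}=-w^k$, so $\Delta(w^k)=1/2$ for all $k$. The right side of (4) tends to $0$.

### B. Unrepresentative Buffers

Take four clients with $c=(3,3,1,1)$ and $\eta_m=1/100$, and let $\eta_g=1/2$ and $w^0=w^*=2$. The first pair uploads in even rounds and the second in odd rounds, so $\tau=1$ and $\Lambda=1$. With $w^{-1}:=w^0$, Eq. (1) becomes

$$w^{k+1}=0.99\,w^{k-1}+0.01\,c,$$

where $c=3$ for even $k$ and $c=1$ for odd $k$. The odd iterates tend to $3$ and the even iterates to $1$. Hence $\Delta(w^k)\to1/2$, while the right side of (4), with $G=1$, equals $4/199$.

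### C. Unequal Local Rates

Take two clients with $c=(3,1)$ and $(\eta_1,\eta_2)=(1/100,1/200)$, and let $\eta_g=1/2$ and $w^0=7/3$. The two local steps cancel, so $w^k=7/3$ and $\Delta(w^k)=1/18$ for all $k$. The right side of (4), with $G=1$ and $\eta_l=1/200$, tends to $4/99<1/18$.

## V. Convergence Analysis

### A. Conditions Used by the Published Proof

The convexity step in Eq. (17) of [1] requires the following assumption, which Case A violates.

**Assumption 6** (*Convex aggregation*). $\Lambda\le1$ in every round.

For example, $\eta_g\le1/M_u$ suffices. Now abbreviate

$$g_m=\nabla F_m(x_m),\quad \bar g_m=\nabla F(x_m),\quad b_m=\nabla F_m(w^*),\quad d_m=x_m-w^*.$$

Just before its Eq. (23), the published proof asserts that $\sum p_mb_m=0$ and $\sum p_mg_m=\sum p_m\bar g_m$. Both identities fail in Case B. They cannot simply be assumed as they stand, because Case C satisfies both, as well as Assumption 6, and still violates (4). There are two natural ways to state what is needed.

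The first puts the learning rates into the second identity. We call a buffer **balanced** if

$$\sum p_m\eta_m\,g_m=\sum p_m\eta_m\,\bar g_m.\tag{6}$$

When the buffered clients share a positive learning rate, this is exactly the identity asserted in [1].

The second records what the published calculation uses:

$$\sum p_m\langle b_m,d_m\rangle=0,\qquad\sum p_m\langle g_m,d_m\rangle=\sum p_m\langle\bar g_m,d_m\rangle,\tag{7a}$$

$$\sum p_m\eta_m\langle\bar g_m,g_m\rangle\ge\eta_l\sum p_m\|\bar g_m\|^2.\tag{7b}$$

Relations (7a) enter in Eq. (23) of [1], and (7b) enters in its passage from Eq. (19) to Eq. (24).

Both (6) and (7) hold if the buffer splits into groups whose members share a stale model and a learning rate, and whose losses average to $F$. In particular, both hold in Case A. They are real restrictions, and SAA does not enforce them.

### B. Convergence Guarantees

**Theorem 1.** *Suppose that Assumptions 1–6 and (5) hold and that every buffer satisfies (6). Then, for all $k\ge0$,*

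$$\Delta(w^k)\le(1-sq)^{\frac k{1+\tau}}\Delta(w^0).$$

**Theorem 2.** *Suppose that Assumptions 1–6 and (5) hold and that every buffer satisfies (7a) and (7b). Then, for all $k\ge0$,*

$$\Delta(w^k)\le(1-sq)^{\frac k{1+\tau}}\Delta(w^0)+\frac{\eta_u^2LG}{q}.$$

The proofs are in the Appendix. Since $(2+\beta)M_u\ge\beta M_l$, we obtain the published conclusion.

**Corollary 1.** *Under the hypotheses of either theorem, (4) holds for all $k\ge0$.*

Theorem 2 does not follow from the published calculation, even when (7) is granted. The last line of Eq. (23) in [1] drops the nonnegative term $\Delta(x_m)$ from an upper bound. Keeping that term replaces $q$ by $2\eta_l\mu-2\eta_u^2L^2$. Our estimate (10) below recovers the stated $q$.

Without any condition on the buffers, the following remains true.

**Theorem 3.** *Suppose that Assumptions 1–6 hold and $0<\eta_l\le\eta_u<2/(L+\mu)$. Then, for all $k\ge0$,*

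$$\|w^k-w^*\|\le(1-s\eta_l\mu)^{\frac k{1+\tau}}\|w^0-w^*\|+\frac{\sqrt G}{\mu}.$$

Smoothness gives $\Delta(w)\le\frac L2\|w-w^*\|^2$, and hence the following bound.

**Corollary 2.** *Under the hypotheses of Theorem 3, $\limsup_k\Delta(w^k)\le LG/(2\mu^2)$.*

Case B attains both this value and the radius $\sqrt G/\mu$. It does so for any common learning rate in $(0,1)$, so smaller rates cannot remove the error.

## VI. Conclusion

The convergence theorem for SAA is false as printed. Its bound holds once aggregation is convex and the buffers satisfy (6) or (7). Under (6), the proof reduces to the standard estimate for one gradient step and one induction. For arbitrary buffers, with convex aggregation and small local rates, the worst-case limiting distance to the optimum is $\sqrt G/\mu$.

## Appendix

**Lemma 1.** *Let Assumption 6 hold. Let $V:\mathbb R^n\to[0,\infty)$ be convex, and let $r\ge0$ and $0<a\le1$ with $sa<1$. Suppose that in every round there are points $y_m$ with $\sum p_my_m=\sum p_mw_m^{k+1}$ and*

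$$\sum p_mV(y_m)\le\sum p_m\big[(1-a)V(x_m)+ar\big].$$

*Then $V(w^k)\le\zeta^kV(w^0)+r$ for all $k\ge0$, where $\zeta=(1-sa)^{1/(1+\tau)}$.*

*Proof:* The claim is clear for $k=0$. Assume it up to $k$, and put $B=\zeta^{k-\tau}V(w^0)$. Then $V(w^k)$ and every $V(x_m)$ are at most $B+r$. By (1), $w^{k+1}=(1-\Lambda)w^k+\eta_g\sum p_my_m$, which is a convex combination. Therefore

$$V(w^{k+1})\le(1-\Lambda)(B+r)+\Lambda\big[(1-a)B+r\big]=(1-\Lambda a)B+r.$$

By (2), $(1-\Lambda a)B\le(1-sa)B=\zeta^{k+1}V(w^0)$. ∎

**Proof of Theorem 1:** Take $y_m=x_m-\eta_m\bar g_m$. By (6), these points have the same weighted sum as the uploads. Since $L\ge\mu$, we have $\eta_m-L\eta_m^2/2\ge q/(2\mu)>0$. Smoothness and (3) now give

$$\Delta(y_m)\le\Delta(x_m)-\Big(\eta_m-\frac{L\eta_m^2}{2}\Big)\|\bar g_m\|^2\le(1-q)\,\Delta(x_m).\tag{8}$$

Apply Lemma 1 with $V=\Delta$, $a=q$ and $r=0$. ∎

The other two proofs use the standard co-coercivity inequality [9, Theorem 2.1.5]. If $f$ is convex and differentiable and $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac K2\|y-x\|^2$ for all $x,y$, then

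$$\|\nabla f(x)-\nabla f(y)\|^2\le K\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$

This includes $K=0$, where $f$ is affine. Apply it to $f=F_m-\frac\mu2\|\cdot\|^2$ with $K=L-\mu$, at the points $x_m$ and $w^*$. The gradient difference is $u_m:=g_m-b_m-\mu d_m$, so

$$\|u_m\|^2\le(L-\mu)\langle u_m,d_m\rangle,\qquad\langle u_m,d_m\rangle\ge0,\tag{9}$$

where the second inequality follows from the convexity of $f$.

**Proof of Theorem 2:** By (9) and Assumption 4, $\|u_m+b_m\|^2\le2(L-\mu)\langle u_m,d_m\rangle+2G$. Hence

$$\begin{aligned}\|g_m\|^2&=\|u_m+b_m\|^2+2\mu\langle g_m,d_m\rangle-\mu^2\|d_m\|^2\\&\le2L\langle g_m,d_m\rangle-2(L-\mu)\langle b_m,d_m\rangle-\mu(2L-\mu)\|d_m\|^2+2G.\end{aligned}$$

Sum with weights $p_m$ and apply (7a). Using $2L-\mu\ge L$ and $2\langle\bar g_m,d_m\rangle-\mu\|d_m\|^2\le\|\bar g_m\|^2/\mu$, we obtain

$$\sum p_m\|g_m\|^2\le\sum p_m\Big[\frac L\mu\|\bar g_m\|^2+2G\Big].\tag{10}$$

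Take $y_m=w_m^{k+1}$. Smoothness, then (7b) and (10), and finally (3) give

$$\begin{aligned}\sum p_m\Delta(y_m)&\le\sum p_m\Big[\Delta(x_m)-\eta_m\langle\bar g_m,g_m\rangle+\frac{L\eta_u^2}2\|g_m\|^2\Big]\\&\le\sum p_m\Big[\Delta(x_m)-\frac q{2\mu}\|\bar g_m\|^2+\eta_u^2LG\Big]\\&\le\sum p_m\big[(1-q)\Delta(x_m)+\eta_u^2LG\big].\end{aligned}$$

Apply Lemma 1 with $V=\Delta$, $a=q$ and $r=\eta_u^2LG/q$. ∎

**Proof of Theorem 3:** Put $z_m=(1-\eta_m\mu)d_m-\eta_mu_m$, so that $w_m^{k+1}-w^*=z_m-\eta_mb_m$. By (9),

$$\|z_m\|^2\le(1-\eta_m\mu)^2\|d_m\|^2-\eta_m\big(2-\eta_m(L+\mu)\big)\langle u_m,d_m\rangle\le(1-\eta_m\mu)^2\|d_m\|^2.$$

Let $R=\sqrt G/\mu$. Since $\eta_m\mu<1$ and $\|b_m\|\le\mu R$, the triangle inequality gives

$$\|w_m^{k+1}-w^*\|-R\le(1-\eta_m\mu)\big(\|d_m\|-R\big).$$

The convex function $V(w)=\max\{\|w-w^*\|-R,\,0\}$ therefore satisfies $V(w_m^{k+1})\le(1-\eta_l\mu)V(x_m)$. Apply Lemma 1 with $y_m=w_m^{k+1}$, $a=\eta_l\mu$ and $r=0$. Here $sa<1$, because $s\le\Lambda\le1$ and $a<1$. The claim follows from $\|w^k-w^*\|\le V(w^k)+R$ and $V(w^0)\le\|w^0-w^*\|$. ∎

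## References

[1] H. Zhou, J. Fu, Y. Yuan, L. Guo, and X. Zhang, "Similarity-guided rapid deployment of federated intelligence over heterogeneous edge computing," in *IEEE INFOCOM*, 2025, doi:10.1109/INFOCOM55648.2025.11044586.

[2] H. R. Feyzmahdavian, A. Aytekin, and M. Johansson, "A delayed proximal gradient method with linear convergence rate," in *IEEE International Workshop on Machine Learning for Signal Processing*, 2014, pp. 1–6.

[3] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees," arXiv:2109.04522.

[4] Q. Ma, Y. Xu, H. Xu, Z. Jiang, L. Huang, and H. Huang, "FedSA: A semi-asynchronous federated learning mechanism in heterogeneous edge computing," *IEEE Journal on Selected Areas in Communications*, vol. 39, no. 12, pp. 3654–3672, 2021.

[5] Q. Ma, J. Zhou, X. Hou, J. Liu, H. Xu, J. Miao, and Q. Jia, "Air-FedGA: A grouping asynchronous federated learning mechanism exploiting over-the-air computation," in *IPDPS*, 2025, arXiv:2507.05704.

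[6] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Asynchronous distributed optimization with delay-free parameters," arXiv:2312.06508.

[7] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," in *NeurIPS*, 2020.

[8] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "A general theory for federated optimization with asynchronous and heterogeneous clients updates," arXiv:2206.10189.

[9] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.
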